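# A short proof of the discretization error bounds for distributionally robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng and Zhang showed that restricting a distributionally robust optimization problem to a finite grid changes its optimal value by at most a constant times the mesh. Under a first-order growth condition, the same holds for its solution. We prove their bounds for moment sets and for Wasserstein balls by one short argument: mix a feasible distribution with a strictly feasible one, then round to the grid. The support is compact, the loss is Lipschitz in the uncertainty, and the discretized problem is feasible. For moment sets, the linear rate is proved under the Slater condition and for Lipschitz moment functions. The latter assumption is missing from the printed theorem, and we show by example that it cannot be dropped.

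*Keywords:* Distributionally robust optimization; Discretization method; Slater condition; Moment conditions; Wasserstein metric

## 1. Introduction

In distributionally robust optimization (DRO), a decision is judged by its worst expected loss over a family of distributions. The model goes back to Scarf [10] and takes the form

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)]. \tag{1.1}$$

Here $X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^k$ are nonempty and compact, and $f$ is continuous on $X\times\Xi$. The ambiguity set $\mathcal P$ is a nonempty subset of $\mathscr P(\Xi)$, the set of Borel probability measures on $\Xi$.

One way to solve (1.1) is to dualize the inner problem [2,13]. Another is to keep only the distributions carried by a finite grid [8,14]. Liu, Yuan, Zeng and Zhang [5] take the second way and apply the primal–dual hybrid gradient method to the resulting problem. Their main results on the discretization are the error bounds in [5, Theorem 3.2] for moment sets and [5, Theorem 4.1] for Wasserstein balls.

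The first bound is drawn from the stability theory of Liu, Pichler and Xu [4]. That theory rests on a Hoffman lemma for measures, which estimates the distance to the ambiguity set by the violation of the constraints. For Lipschitz moment functions and fine grids, it gives a bound on the Kantorovich distance between the true and discretized sets [4, Theorem 12], restated in [3, Theorem 2]. Later work allows equality constraints and treats Wasserstein balls by a separate argument [1,6].

In this paper we avoid the Hoffman lemma by creating slack in the constraints *before* rounding. Suppose that rounding to the grid changes each moment function by at most $\omega$, and that $P_0$ satisfies every constraint with margin $\alpha\ge\omega$. For any feasible $P$, the mixture

$$\Big(1-\frac{\omega}{\alpha}\Big)P+\frac{\omega}{\alpha}P_0$$

has margin $\omega$, so it is still feasible after rounding. There is no infeasible distribution to repair, no multiplier to bound, and no Slater condition to establish on the grid. The number of constraints plays no role, so the Wasserstein ball becomes a special case.

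The ingredients are classical. Mixing with a Slater point is Robinson's device [9], and nearest-point rounding is standard in scenario generation [7]. As we recall it, the qualitative convergence argument of [14] also mixes with a Slater distribution. For Wasserstein balls, convexity is exploited in [6], and a bound of twice the mesh appears in [1, Theorem 2], as quoted in [3]. The view of such balls as generalized moment sets is also familiar; see, e.g., [11, Remark 1]. Our contribution is the short common proof, together with a counterexample showing that [5, Theorem 3.2] needs the Lipschitz assumption of [4]. For completeness we also prove the other theorems of [5]. Those arguments are routine and may coincide with the ones in its electronic companion, which we have not seen.

We write $\langle P,g\rangle:=\int g\,dP$, denote the Dirac measure at $\xi$ by $\delta_\xi$, and let $D$ be the diameter of $\Xi$. For a nonempty finite grid $\Xi^N\subset\Xi$, the mesh is the Hausdorff distance

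$$h_N:=\mathbb H(\Xi^N,\Xi)=\max_{\xi\in\Xi}\min_{\hat\xi\in\Xi^N}\|\xi-\hat\xi\|.$$

The proofs are collected in the appendix. None of them uses convexity of $X$ or of $f(\cdot,\xi)$.

## 2. Description of the discretization

This section fixes the notion of a solution and records two facts that do not depend on the form of the ambiguity set.

### 2.1. The discretized DRO problem

Let $\mathcal P_N:=\mathcal P\cap\mathscr P(\Xi^N)$. When this set is nonempty, the discretized problem is

$$\min_{x\in X}\ \sup_{P\in\mathcal P_N}\ \langle P,f(x,\cdot)\rangle. \tag{2.1}$$

Denote the inner suprema in (1.1) and (2.1) by $v(x)$ and $v_N(x)$, and the optimal values by $\vartheta$ and $\vartheta_N$. As in [5], a *solution point* is a saddle point. A pair $(x_N,P_N)\in X\times\mathcal P_N$ is an *$\epsilon_N$-solution point* of (2.1) if

$$v_N(x_N)-\epsilon_N\le\langle P_N,f(x_N,\cdot)\rangle\le\min_{x\in X}\langle P_N,f(x,\cdot)\rangle+\epsilon_N. \tag{2.2}$$

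The minimum on the right is at most $\vartheta_N$, so (2.2) implies

$$v_N(x_N)\le\vartheta_N+2\epsilon_N. \tag{2.3}$$

Exact solutions correspond to $\epsilon_N=0$.

We say that $\{\mathcal P_N\}$ *converges to $\mathcal P$ weakly* if the elements of $\mathcal P$ are weak limits of sequences $Q_N\in\mathcal P_N$, and all weak accumulation points of sequences $Q_N\in\mathcal P_N$ lie in $\mathcal P$.

**Theorem 2.1** ([5, Theorems 2.1 and 2.2]). *Suppose that $\{\mathcal P_N\}$ converges to $\mathcal P$ weakly and that $0\le\epsilon_N\to0$. If $(x_N,P_N)$ are $\epsilon_N$-solution points of (2.1), then each of their accumulation points is a solution point of (1.1).*

### 2.2. The lifted saddle-point problem

Identify $P\in\mathcal P_N$ with its vector of weights $p\ge0$, and let $F(x):=(f(x,\hat\xi))_{\hat\xi\in\Xi^N}$. The algorithm of [5] is applied to the bilinear problem

$$\min_{(x,t)\in S}\ \sup_{p\in\mathcal P_N}\ \langle p,t\rangle,\qquad S:=\Big\{(x,t):x\in X,\ F(x)\le t,\ \|t\|_\infty\le\max_{X\times\Xi}|f|\Big\}. \tag{2.4}$$

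**Proposition 2.1** ([5, Theorem 3.1]). *Problems (2.1) and (2.4) have the same optimal value and the same optimal decisions $x$. If $(\bar x,\bar t,\bar p)$ is a saddle point of (2.4), then $(\bar x,\bar p)$ is a saddle point of (2.1). If $(\bar x,\bar p)$ is a saddle point of (2.1), then $(\bar x,F(\bar x),\bar p)$ is a saddle point of (2.4).*

Error bounds for (2.1) therefore apply to the lifted problems, for which they are stated in [5].

## 3. DRO with moment ambiguity set

Let $\Psi$ be a nonempty family, finite or infinite, of bounded Borel functions $\Xi\to\mathbb R$, and let

$$\mathcal P:=\{P\in\mathscr P(\Xi):\langle P,\psi\rangle\le0\ \text{ for all }\psi\in\Psi\}. \tag{3.1}$$

In [5], $\Psi$ consists of the finitely many components of the moment functions. Put

$$\omega_N:=\sup\{|\psi(\xi')-\psi(\xi'')|:\psi\in\Psi,\ \xi',\xi''\in\Xi,\ \|\xi'-\xi''\|\le h_N\}.$$

We use the following conditions.

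- **(a) Slater condition.** There are $P_0\in\mathscr P(\Xi)$ and $\alpha>0$ with $\langle P_0,\psi\rangle\le-\alpha$ for all $\psi\in\Psi$. For finite $\Psi$, this just means strict feasibility.
- **(b) Lipschitz loss.** There is $L>0$ such that $f(x,\cdot)$ is $L$-Lipschitz for every $x\in X$.
- **(c) Growth condition.** There are a solution point $(x^*,P^*)$ of (1.1) and $r>0$ such that
$$\langle P^*,f(x,\cdot)\rangle-\langle P^*,f(x^*,\cdot)\rangle\ge r\|x-x^*\|\qquad\text{for all }x\in X.$$

**Theorem 3.1.** *Let $\mathcal P$ be given by (3.1), and assume (a) and (b). The set $\mathcal P_N$ is nonempty if $\omega_N\le\alpha$. Whenever it is nonempty,*

$$0\le\vartheta-\vartheta_N\le e_N:=L\Big(h_N+\frac{D\,\omega_N}{\alpha}\Big).$$

*If (c) also holds, every $x_N\in X$ satisfying (2.3) obeys*

$$\|x_N-x^*\|\le\frac{e_N+2\epsilon_N}{r}.$$

*In particular, if every $\psi\in\Psi$ is $K$-Lipschitz, then $\omega_N\le Kh_N$. With $C_1:=L(1+KD/\alpha)$, the two bounds then give*

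$$|\vartheta-\vartheta_N|\le C_1h_N\qquad\text{and, for optimal }x_N\text{ under (c),}\qquad\|x_N-x^*\|\le\frac{C_1}{r}h_N.$$

The last assertion is [5, Theorem 3.2] with explicit constants and with the Lipschitz assumption on the moment functions supplied. The printed statement asks only that these functions be measurable. Read in that way, with constants independent of $N$, it is false; see Example 5.1.

The same construction verifies the hypothesis of Theorem 2.1. For this step, [5] cites [14, Corollary 4.1].

**Proposition 3.1.** *Assume (a), and let $\Psi$ be uniformly equicontinuous, for instance a finite family of continuous functions. If $h_N\to0$, then $\mathcal P_N$ is nonempty for large $N$ and $\{\mathcal P_N\}$ converges to $\mathcal P$ weakly.*

## 4. DRO with distance ambiguity set

For $P,Q\in\mathscr P(\Xi)$, let $\mathsf{dl}_W(P,Q)$ be the infimum of $\int\|\xi-\xi'\|\,d\pi$ over all couplings $\pi$ of $P$ and $Q$. Given $P_0\in\mathscr P(\Xi)$ and $c>0$, consider

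$$\mathcal P:=\{P\in\mathscr P(\Xi):\mathsf{dl}_W(P,P_0)\le c\}. \tag{4.1}$$

If $P_0$ is an empirical distribution, writing the coupling as a matrix turns (2.1) and (2.4) into problems (4.2) and (4.3) of [5].

On the compact set $\Xi$, the Kantorovich–Rubinstein formula [12, Theorem 1.14] states that $\mathsf{dl}_W(P,Q)$ is the supremum of $\langle P,g\rangle-\langle Q,g\rangle$ over all 1-Lipschitz $g$. Thus (4.1) is the moment set (3.1) with

$$\Psi=\{g-\langle P_0,g\rangle-c:\ g\text{ is 1-Lipschitz}\},\qquad\alpha=c,\qquad K=1. \tag{4.2}$$

The centre of the ball is the Slater point. Theorem 3.1 now gives [5, Theorem 4.1] with $C_1=L(1+D/c)$, and Proposition 3.1 applies as well. Its proof also gives a better constant.

**Theorem 4.1.** *Let $\mathcal P$ be given by (4.1), and assume (b). The set $\mathcal P_N$ is nonempty if $h_N\le c$. Whenever it is nonempty,*

$$0\le\vartheta-\vartheta_N\le2Lh_N.$$

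*If (c) also holds, every $x_N\in X$ satisfying (2.3) obeys $\|x_N-x^*\|\le2(Lh_N+\epsilon_N)/r$.*

The centre $P_0$ need not be discrete or carried by the grid. The Kantorovich–Rubinstein formula is only a convenience: Remark A.1 replaces it by a direct check.

## 5. Examples

The first example shows that both linear bounds can fail for a continuous moment function.

**Example 5.1.** Let $X=[-1,1]$, $\Xi=[0,1]\cup\{2\}$ and $\Psi=\{\psi\}$, where

$$\psi(\xi)=\sqrt\xi-\tfrac12,\quad f(x,\xi)=|x|+\xi\quad(0\le\xi\le1),\qquad\psi(2)=0,\quad f(x,2)=2x+\tfrac12.$$

The loss is convex in $x$, (a) holds with $P_0=\delta_0$, and (b) holds with $L=4$. For $N\ge4$, take $\Xi^N=\{1/N,2/N,\dots,1\}\cup\{2\}$ and put $s:=N^{-1/2}$. Then $h_N=s^2$ and $\omega_N=s$.

The feasible distributions are the mixtures of $\delta_2$ with distributions on $[0,1]$ satisfying $\mathbb E\sqrt\xi\le\frac12$. For $0\le a\le\frac12$, we have $\xi\le(1+a)\sqrt\xi-a$ on $[a^2,1]$, with equality at the endpoints. So the largest mean of a feasible distribution on $[a^2,1]$ is $(1-a)/2$, attained on $\{a^2,1\}$. Taking $a=0$ and $a=s$ gives

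$$v(x)=\max\Big\{|x|+\tfrac12,\ 2x+\tfrac12\Big\},\qquad v_N(x)=\max\Big\{|x|+\tfrac{1-s}2,\ 2x+\tfrac12\Big\}.$$

The pair $x^*=0$, $P^*=(\delta_0+\delta_1)/2$ is a solution point and satisfies (c) with $r=1$. The minimizer of $v_N$ is $x_N=-s/6$. Hence

$$\vartheta-\vartheta_N=\tfrac13\sqrt{h_N},\qquad|x_N-x^*|=\tfrac16\sqrt{h_N}.$$

Neither error is $O(h_N)$. Both have exactly the order $\omega_N$ allowed by Theorem 3.1.

**Example 5.2.** The factor $2$ in the value bound of Theorem 4.1 cannot be lowered. For $\eta>0$, take $\Xi=[-1,1+\eta]$, $\Xi^N=\{-1,1+\eta\}$, $P_0=\delta_0$, $c=1$ and $f(x,\xi)=\xi$. Then $\mathcal P_N=\{\delta_{-1}\}$ and $\vartheta-\vartheta_N=2$, while $Lh_N=1+\eta/2$.

## 6. Conclusions

For a loss that is Lipschitz in the uncertainty, both error bounds of [5] follow from mixing with a Slater distribution and then rounding. For moment sets, the bound is governed by the modulus of continuity of the moment functions, and it is linear in the mesh when they are Lipschitz. The argument needs slack in every constraint. It therefore does not cover the equality constraints of [1,6], which also lie outside the Slater hypothesis of [5].

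## Appendix. Proofs

### A.1. Proof of Theorem 2.1

Let $(x_N,P_N)\to(\bar x,\bar P)$ along a subsequence, so that $(\bar x,\bar P)\in X\times\mathcal P$. Fix $x\in X$ and $P\in\mathcal P$, and choose $Q_N\in\mathcal P_N$ converging weakly to $P$. By (2.2),

$$\langle Q_N,f(x_N,\cdot)\rangle\le\langle P_N,f(x,\cdot)\rangle+2\epsilon_N.$$

Along the subsequence, $f(x_N,\cdot)\to f(\bar x,\cdot)$ uniformly on $\Xi$. In the limit, $\langle P,f(\bar x,\cdot)\rangle\le\langle\bar P,f(x,\cdot)\rangle$. The choices $x=\bar x$ and $P=\bar P$ give the two saddle inequalities. ∎

### A.2. Proof of Proposition 2.1

For $x\in X$ we have $(x,F(x))\in S$. Since $p\ge0$, we also have $\langle p,F(x)\rangle\le\langle p,t\rangle$ for all $(x,t)\in S$. Minimizing over $t$ in (2.4) therefore leaves $v_N(x)$, which proves the first assertion.

If $(\bar x,\bar t,\bar p)$ is a saddle point of (2.4), then for all $x\in X$ and $p\in\mathcal P_N$,

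$$\langle p,F(\bar x)\rangle\le\langle p,\bar t\rangle\le\langle\bar p,\bar t\rangle\le\langle\bar p,F(x)\rangle.$$

If $(\bar x,\bar p)$ is a saddle point of (2.1), then for all $(x,t)\in S$ and $p\in\mathcal P_N$,

$$\langle p,F(\bar x)\rangle\le\langle\bar p,F(\bar x)\rangle\le\langle\bar p,F(x)\rangle\le\langle\bar p,t\rangle.$$

These chains give the required saddle inequalities. ∎

### A.3. Proof of Theorem 3.1

Let $T:\Xi\to\Xi^N$ send each point to a nearest grid point, with ties broken by a fixed ordering. Then $T$ is Borel and $\|T\xi-\xi\|\le h_N$.

Fix $P\in\mathcal P$, and suppose first that $\lambda:=\omega_N/\alpha\le1$. Define

$$R:=(1-\lambda)P+\lambda P_0,\qquad Q:=R\circ T^{-1}.$$

Then $Q\in\mathcal P_N$, because for every $\psi\in\Psi$,

$$\langle Q,\psi\rangle=\langle R,\psi\circ T\rangle\le\langle R,\psi\rangle+\omega_N\le-\lambda\alpha+\omega_N=0. \tag{A.1}$$

For $x\in X$, the function $g:=f(x,\cdot)$ is $L$-Lipschitz, so its values differ by at most $LD$. Hence

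$$\langle P-Q,g\rangle=\lambda\langle P-P_0,g\rangle+\langle R,\,g-g\circ T\rangle\le\lambda LD+Lh_N=e_N. \tag{A.2}$$

If instead $\lambda>1$, any $Q\in\mathcal P_N$ satisfies $\langle P-Q,g\rangle\le LD\le e_N$.

Take the supremum over $P$ and recall that $\mathcal P_N\subset\mathcal P$. This gives $v_N\le v\le v_N+e_N$ on $X$, and minimizing over $x$ gives $0\le\vartheta-\vartheta_N\le e_N$. Finally, under (c), we have $\langle P^*,f(x^*,\cdot)\rangle=\vartheta\ge\vartheta_N$, so

$$r\|x_N-x^*\|\le v(x_N)-\vartheta\le v_N(x_N)+e_N-\vartheta_N\le e_N+2\epsilon_N.\qquad∎$$

### A.4. Proof of Proposition 3.1

Equicontinuity gives $\lambda_N:=\omega_N/\alpha\to0$. For $P\in\mathcal P$ and large $N$, let $Q_N\in\mathcal P_N$ be the measure constructed in A.3, with rounding map $T_N$. For continuous $g$, the identity in (A.2) gives

$$|\langle P-Q_N,g\rangle|\le2\lambda_N\|g\|_\infty+\|g-g\circ T_N\|_\infty\to0.$$

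Moreover, $\mathcal P$ contains every $\mathcal P_N$, and it is weakly closed because each $\psi$ is continuous. ∎

### A.5. Proof of Theorem 4.1

Apply A.3 to the family (4.2), for which $\lambda\le h_N/c$. Any $L$-Lipschitz $g$ satisfies $|\langle P-P_0,g\rangle|\le Lc$ for all $P$ in the ball. If $\lambda\le1$, the bound in (A.2) becomes $\lambda Lc+Lh_N\le2Lh_N$. If $\lambda>1$, then $c<h_N$, and any $Q\in\mathcal P_N$ satisfies $\langle P-Q,g\rangle\le2Lc\le2Lh_N$. The rest of A.3 applies with $2Lh_N$ in place of $e_N$. ∎

**Remark A.1.** To avoid the Kantorovich–Rubinstein formula, take $\lambda=h_N/c$ and, when $\lambda\le1$, replace (A.1) by the following check. Mix a coupling of $P$ and $P_0$ with the diagonal coupling of $P_0$ with itself, using weights $1-\lambda$ and $\lambda$. Then apply $T$ to the first coordinate. The result couples $Q$ and $P_0$, so

$$\mathsf{dl}_W(Q,P_0)\le(1-\lambda)\,\mathsf{dl}_W(P,P_0)+h_N\le(1-\lambda)c+h_N=c.$$

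The bound $|\langle P-P_0,g\rangle|\le Lc$ follows by integrating $g(\xi)-g(\xi')$ against couplings.
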